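\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of uniqueness in phase retrieval for biharmonic waves via the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of a biharmonic wave from its modulus. Cheng and Xu proved that, for one incident plane wave at one frequency, the modulus of the total field on any nonempty open set determines the field everywhere outside the obstacle. We give a simpler proof. The exponentially decaying part of the wave is treated by the maximum principle, on a region bounded by nodal sets of the real part of the mean of two competing fields. No integral representation, far-field pattern or series expansion of that part is needed.

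\vspace{.2in}\noindent{\bf Keywords}: biharmonic scattering, phase retrieval, uniqueness, maximum principle, nodal set.
\end{abstract}

\section{Introduction}

The biharmonic wave equation describes flexural waves in thin elastic plates, and it appears in models of plate cloaking \cite{FGE} and of large floating structures \cite{WUW}. A scattered biharmonic wave is the sum of a propagating part, which solves the Helmholtz equation, and an exponentially decaying part, which solves the modified Helmholtz equation.

The forward obstacle problem was treated variationally in \cite{BH} and by integral equations in \cite{DL1,WY}. For the inverse problem, \cite{DL2,WY} obtained uniqueness theorems from several kinds of far-field and near-field data, and \cite{ZG} developed imaging methods that work with or without the phase.

Often only the intensity of a wave can be measured, and one asks whether the intensity determines the wave. Novikov \cite{N15} showed that a far-field pattern can be read off from the oscillation of the total intensity along rays. For the Helmholtz equation, this led to uniqueness theorems with data on a ray or a plane in three dimensions \cite{N24} and on a line in two dimensions \cite{NN}. Phase retrieval for Helmholtz solutions without a reference wave was studied in \cite{JP}. For biharmonic waves, Cheng and Xu \cite[Theorem 3.1]{CX} proved that the modulus of the total field on a nonempty domain determines both parts of the scattered field. Their proof, the only one we know of, applies Novikov's argument to each part in turn. It therefore requires a far-field theory for the modified Helmholtz equation, consisting of a Green's formula, an asymptotic formula, expansions in Hankel functions of imaginary argument, and an analogue of Rellich's lemma \cite[Lemmas 2.2--2.5]{CX}.

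In this paper we prove the theorem of Cheng and Xu without that theory. If two fields have the same modulus, then their difference $w$ and their mean $v$ satisfy $\re(w\ov v)=0$. This identity is standard in phase retrieval (see, e.g., \cite{HKM}). As in \cite{CX}, we first remove the Helmholtz part by Novikov's idea, which takes only a few lines when applied to $w$. The new point is the second step. Far from the obstacle, $v$ is close to the incident plane wave, so a slab one wavelength wide contains an open set on which $\re v>0$ and on whose boundary $\re v=0$. The identity forces $\im w=0$ on that boundary. The maximum principle then gives $\im w=0$ inside, and the identity gives $w=0$ there. Apart from standard elliptic regularity, we quote only the classical far-field formula and Rellich's lemma for the Helmholtz equation, both of which \cite{CX} also needs.

Section \ref{s2} sets up the problem and collects the tools. Section \ref{s3} contains the theorem and its proof, and Section \ref{s4} concludes.

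\section{Problem Formulation and Preliminaries}\label{s2}

Let $m\in\{2,3\}$, and fix a wave number $k>0$ and a direction $d$ in the unit sphere $\Sp^{m-1}$. We write $r=|x|$ and $\hat x=x/|x|$. Let $G\subset\R^m$ be a connected open set with bounded complement, such as the exterior $\R^m\setminus\ov D$ of an obstacle $D$. By a \emph{total field} in $G$ we mean a function $u=e^{ikx\cdot d}+u^s$ such that
\begin{align}
\Delta^2u-k^4u&=0\quad\text{in }G,\label{eq}\\
\lim_{r\to\infty}r^{(m-1)/2}\left(\pa_ru^s-iku^s\right)&=0\quad\text{uniformly in }\hat x.\label{rad}
\end{align}
We impose no boundary condition and no regularity on $\pa G$.

Since \eqref{eq} is elliptic with constant coefficients, every solution $f$ is real-analytic and satisfies the interior estimate
\begin{equation}\label{int}
|\nabla f(x)|+|\Delta f(x)|\le C_{k,m}\max_{|y-x|\le1}|f(y)|
\end{equation}
whenever the closed unit ball about $x$ lies in $G$ (see \cite[Sections 4.4 and 8.6]{H}).

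As in \cite{BH,DL1,CX}, we write $u^s=u_H+u_M$ with
\begin{equation}\label{split}
u_H=\frac{k^2u^s-\Delta u^s}{2k^2},\qquad u_M=\frac{k^2u^s+\Delta u^s}{2k^2}.
\end{equation}
The plane wave solves \eqref{eq}, hence so does $u^s$, and therefore
\[
\Delta u_H=-k^2u_H,\qquad \Delta u_M=k^2u_M\qquad\text{in }G.
\]

For the Helmholtz equation we use the following textbook result. It is \cite[Theorems 2.6 and 2.14]{CK}, applied outside a large ball and extended to $G$ by analyticity; see \cite[Chapter 3]{CK} for $m=2$.

\begin{lemma}[Far-field formula and Rellich's lemma]\label{rellich}
Suppose that $\Delta f=-k^2f$ in $G$ and that $f$ satisfies the radiation condition \eqref{rad}. Then there is a continuous function $f^\infty$ on $\Sp^{m-1}$ such that
\[
r^{(m-1)/2}f(r\hat x)=e^{ikr}f^\infty(\hat x)+o(1),\qquad r\to\infty,
\]
uniformly in $\hat x$. If $f^\infty=0$, then $f=0$ in $G$.
\end{lemma}

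For the modified Helmholtz equation we use the weak maximum principle.

\begin{lemma}\label{max}
Let $U\subset\R^m$ be open, and let $f\in C^2(U)\cap C(\ov U)$ be real-valued with $\Delta f\ge k^2f$ in $U$ and $f\le0$ on $\pa U$. If $U$ is unbounded, assume also that $\limsup_{|x|\to\infty}f(x)\le0$. Then $f\le0$ in $U$.
\end{lemma}

\begin{proof}
Otherwise $f$ attains a positive maximum at a point of $U$, where $0\ge\Delta f\ge k^2f>0$.
\end{proof}

The next lemma is known (cf.\ \cite{BH} and \cite[Section 2]{CX}). We derive it from Lemma \ref{max} by the usual barrier argument.

\begin{lemma}\label{decay}
If $u$ is a total field, then $u_M=O(e^{-kr})$ and $u_H$ satisfies the radiation condition \eqref{rad}. In particular, $u^s(x)\to0$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
Choose $R>0$ with $\{r\ge R\}\subset G$ and $k^2R^2\ge2m$. By \eqref{rad}, $\pa_r(e^{-ikr}u^s)$ is bounded for $r\ge R$. Hence $u^s=O(r)$, and \eqref{int} gives $u_M=O(r)$.

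Put $C=e^{kR}\max_{r=R}|u_M|$ and $h=Ce^{-kr}+\varepsilon r^2$, where $\varepsilon>0$. For $r>R$,
\[
\Delta h=\Big(k^2-\frac{(m-1)k}{r}\Big)Ce^{-kr}+2m\varepsilon\le k^2h.
\]
For each $\theta\in\R$, the function $\re(e^{i\theta}u_M)-h$ is nonpositive on $r=R$ and tends to $-\infty$ at infinity. By Lemma \ref{max} it is nonpositive for $r>R$. Since $\theta$ and $\varepsilon$ are arbitrary, $|u_M|\le Ce^{-kr}$ there.

Now \eqref{int} gives $\nabla u_M=O(e^{-kr})$, so $u_H=u^s-u_M$ satisfies \eqref{rad}. The last assertion follows from Lemma \ref{rellich}.
\end{proof}

\section{Uniqueness of phase retrieval}\label{s3}

We now prove the main theorem. For $G=\R^m\setminus\ov D$ it gives \cite[Theorem 3.1]{CX}.

\begin{theorem}\label{main}
Let $u_1$ and $u_2$ be total fields in $G$ with the same $k$ and $d$, and let $\Omega\subset G$ be a nonempty open set. If $|u_1|=|u_2|$ in $\Omega$, then $u_1=u_2$ in $G$.
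\end{theorem}

\begin{proof}
Put $w=u_1-u_2$ and $v=(u_1+u_2)/2$. The real-analytic function $2\re(w\ov v)=|u_1|^2-|u_2|^2$ vanishes in $\Omega$, so
\begin{equation}\label{orth}
\re(w\ov v)=\re w\,\re v+\im w\,\im v=0\quad\text{in }G.
\end{equation}
Write $w=w_H+w_M$, where $w_H=u_{1,H}-u_{2,H}$ and $w_M=u_{1,M}-u_{2,M}$. By Lemma \ref{decay}, $w_H$ satisfies the radiation condition, $w_M=O(e^{-kr})$, and
\begin{equation}\label{lim}
w(x)\to0,\qquad v(x)-e^{ikx\cdot d}\to0\qquad\text{as }|x|\to\infty.
\end{equation}

\medskip
\noindent\textbf{Step 1: The Helmholtz part.}

Multiply \eqref{orth} by $r^{(m-1)/2}$. By Lemma \ref{rellich}, the decay of $w_M$ and \eqref{lim},
\[
\re\big[e^{ikr(1-\hat x\cdot d)}w_H^\infty(\hat x)\big]\to0\qquad\text{as }r\to\infty.
\]
For $\hat x\ne d$ the left side is periodic in $r$ with maximum $|w_H^\infty(\hat x)|$, so $w_H^\infty(\hat x)=0$. By continuity $w_H^\infty=0$, and Lemma \ref{rellich} gives $w_H=0$. Thus $\Delta w=k^2w$ in $G$.

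\medskip
\noindent\textbf{Step 2: The modified Helmholtz part.}

By \eqref{lim} we can choose an integer $n$ so large that the slab
\[
S=\{x\in\R^m:\ |kx\cdot d-2\pi n|<\pi\}
\]
satisfies $\ov S\subset G$ and $|v-e^{ikx\cdot d}|<1$ on $\ov S$. Then $v\ne0$ on $\ov S$. Moreover, $\re v<0$ on $\pa S$, where $e^{ikx\cdot d}=-1$, and $\re v>0$ on the middle hyperplane of $S$, where $e^{ikx\cdot d}=1$. Hence the open set
\[
U=\{x\in S:\ \re v(x)>0\}
\]
is nonempty, and its boundary does not meet $\pa S$.

On $\pa U$ we therefore have $\re v=0$ and $\im v\ne0$, so \eqref{orth} gives $\im w=0$ on $\pa U$. The functions $\pm\im w$ solve $\Delta f=k^2f$ and tend to zero at infinity, so Lemma \ref{max} yields $\im w=0$ in $U$. Since $\re v>0$ in $U$, \eqref{orth} now gives $\re w=0$ in $U$. Thus $w$ vanishes on a nonempty open set, and by analyticity $w=0$ in $G$.
\end{proof}

\begin{remark}
(1) By \eqref{split}, the Helmholtz and modified Helmholtz parts of the scattered field are determined separately.

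(2) The two fields may come from different obstacles $D_1$ and $D_2$ with arbitrary boundary conditions. One takes for $G$ the unbounded component of $\R^m\setminus\ov{D_1\cup D_2}$, with $\Omega\subset G$. This is the form in which the theorem enters the uniqueness proof for the inverse obstacle problem in \cite[Theorem 3.4]{CX}.
\end{remark}

\section{Conclusion}\label{s4}

We have given a short proof that the modulus of a total biharmonic field on an open set determines the field in the whole exterior domain. Once the Helmholtz parts of two fields agree, equality of their moduli produces a homogeneous Dirichlet problem for the modified Helmholtz equation, and the maximum principle finishes the argument. This step uses only that the scattered fields tend to zero, so the asymptotic form of the decaying part never has to be identified. The argument concerns uniqueness alone; for explicit reconstruction formulas we refer to \cite[Section 4]{CX}.

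\end{document}
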